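# Exact Limits of Point-Mass Legged Balance under Uncertainties and Sampling, with Hopping or Stepping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slow and imprecise sensing can become before no controller keeps a legged robot balanced, even when feedback acts on the gait itself. The robot is a planar point mass with bounded sensor and center of pressure errors, sampling period $\tau$ and a latency of $m$ periods. It knows its vertical motion exactly, and receives its past center of pressure with the same latency. Our main result concerns the nonlinear, variable-height dynamics with position measurements, no steps, and height at most $h$ at sampling instants. For a sensor error $\varepsilon$ and a center of pressure error $d$, the infimum of the support half-lengths that allow balance is $d+\beta^m(\varepsilon+(\varepsilon+d)\beta)$, where $\beta>1$ solves $\beta+1/\beta=2+g\tau^2/h$. It is approached by hopping once per sample with ever shorter stance, and never at constant height. We also obtain the exact limit at constant height when step locations and times are under feedback and $\tau$ is at most the minimum step time. For point feet without latency, one measurement per step is then as good as arbitrarily fast sampling, while every period that does not divide the step time is strictly worse. When steps and vertical motion are combined, with position measurements and no actuation error, we obtain the exact exponential cost of latency, but not its constant factor.

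## I. INTRODUCTION

As legged robots leave the laboratory, their sensors and computers are chosen under cost constraints. A designer needs to know whether poor balance can be cured by a better controller, or only by better hardware.

Villa, Englsberger and Wieber [1] asked how fast and precise this hardware must be. They computed the worst Center of Pressure (CoP) tracking error of a linear feedback on the linear inverted pendulum, and found it independent of the sampling period up to about 200 ms. Their gait is frozen, however. Vertical motion of the Center of Mass (CoM) enters only as a bounded nonlinear term, and the relation between uncertainties and the decision to step is left open. A robot on which their feedback fails might still save itself by crouching, jumping or stepping earlier.

These strategies are well understood when the state is known. Capturability has been analysed with steps [2], step timing [3] and variable height [4]–[6]. With imperfect information, tolerances have been derived for a given footstep planner [7], and for a late response to a single push at constant height [8]. Limits that hold for whole classes of controllers are known for linear plants [9]–[11]. To our knowledge, no exact limit is known under persistent sensing errors when the controller also chooses the height or the step times.

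We give both limits for a planar point mass. Theorem 1 treats arbitrary vertical motion, including flight, with position measurements and no steps. Theorem 2 treats free step locations and times at constant height, with at least one sample per step. In both cases, feedback on the height or on the step times does not improve the limit: a gait fixed in advance and synchronized with the samples approaches it. Theorem 3 shows that, with position measurements, combining the two strategies cannot improve the exponential dependence on latency.

The difficulty is that the capture point depends on the future vertical motion, which the controller may revise after every measurement. We construct errors that always preserve the more endangered of two extreme motions. A Riccati comparison then shows that both motions must stay capturable for the vertical motion that the controller actually produces. A telescoping inequality and a sharp bound on the divergence rate finally single out hopping. We borrow the time-varying decomposition of the dynamics from [5], [12]. Tracking the set of states consistent with bounded errors, and control by prediction, are standard [10], [11].

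Section II introduces the model, and Section III gives a feedback law for periodic gaits. Worst-case uncertainties are constructed in Section IV. Vertical motion is optimized in Section V and steps in Section VI. Section VII gives numerical values, and Section VIII discusses the scope of the results.

## II. WALKING MODEL

Consider a robot moving in a vertical plane on flat ground, with constant angular momentum. The horizontal position $c$ and height $z>0$ of its CoM follow
$$\ddot c=\lambda(c-p),\qquad \ddot z=\lambda z-g,\qquad \lambda\ge0, \tag{1}$$
where $p$ is the CoP and $\lambda z$ is the vertical contact force per unit mass [5]. The input $\lambda$ is measurable and locally bounded, and $\lambda=0$ corresponds to flight. At constant height, $\lambda=\omega^2=g/z$.

A subscript $k$ on a function of time denotes its value at the sampling instant $t_k=k\tau$. The height is constrained at these instants:
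$$0<h_{\min}\le z_k\le h_{\max}. \tag{2}$$

The support is an interval with center $s$ and half-length $\rho\ge d$. The CoP differs from its command $u$ by an unknown error $w$, so the command must leave a margin:
$$p=u+w,\qquad |w|\le d,\qquad |u-s|\le\rho-d. \tag{3}$$
The center $s$ starts at $0$ and is piecewise constant. It jumps by at most $\ell$ at step times $T_j$, which satisfy $T_{j+1}-T_j\ge T>0$. A robot that does not step has $\ell=0$.

The sensor provides
$$y_k=c_k+\kappa\dot c_k+e_k,\qquad |e_k|\le\varepsilon(z_k),\qquad \varepsilon(z)=\varepsilon_0+\varepsilon_1z, \tag{4}$$
with $\kappa,\varepsilon_0,\varepsilon_1\ge0$ and $\varepsilon_0+\varepsilon_1>0$. The case $\kappa=0$ is a position sensor, for which $\varepsilon_1$ represents a tilt error. The case $\kappa=1/\omega$ is the capture point estimate of [1]. The value $y_k$ and the record of $p$ on $[0,t_k)$ reach the controller at time $t_{k+m}$, where $m\ge0$ is an integer.

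A *controller* is any deterministic rule that chooses $\lambda$, $u$ and the steps on $[t_n,t_{n+1})$ from the data received up to $t_n$, within the constraints above. It also chooses the initial vertical state, so it knows $z$ exactly. It *guarantees balance* if $c-s$ and $\dot c$ stay bounded for all admissible errors and all initial states in some neighborhood of $(c,\dot c)=(0,0)$.

Given $\lambda$, let $\phi$ solve
$$\ddot\phi=\lambda\phi,\qquad \phi(0)=1,\qquad \dot\phi(0)=\nu>0 .$$
It is increasing and convex. A second solution, and the opposite of its slope, are
$$\psi(t)=\phi(t)\int_t^\infty\phi^{-2},\qquad F=-\dot\psi .$$
Convexity gives $\int_t^\infty\phi^{-2}\le1/(\phi\dot\phi)$, so
$$F\ge0,\qquad \dot F=-\lambda\psi\le0,\qquad \psi\dot\phi+F\phi=1. \tag{5}$$
Every motion (1) satisfies
$$\tfrac{\mathrm d}{\mathrm dt}(Fc+\psi\dot c)=\dot Fp,\qquad \tfrac{\mathrm d}{\mathrm dt}(\dot\phi c-\phi\dot c)=\ddot\phi\,p. \tag{6}$$
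Note that $\phi$ depends only on the past of $\lambda$, while $\psi$ depends on its future.

## III. SAFE FEEDBACK FOR PERIODIC GAITS

Fix the step times and a $\tau$-periodic vertical motion with $z_k=h$. The matrix that maps $(\phi,\dot\phi)$ over one period has positive entries and determinant 1. Take $(1,\nu)$ to be its positive eigenvector, with eigenvalue $\beta>1$. Then $\phi(t+\tau)=\beta\phi(t)$ and $F(t+\tau)=F(t)/\beta>0$. Define
$$q=F_0(1+\kappa\nu),\qquad G_n=\sum_{T_j\ge t_n}\frac{F(T_j)}{F_n}.$$
The quantity $\ell G_n$ is the correction still available from future steps.

**Proposition 1.** *Balance can be guaranteed with this gait if*
$$\rho+\ell\inf_nG_n>d+\beta^{m+1}\left(\frac{\varepsilon(h)}q+d\right). \tag{7}$$

*Proof.* Introduce the capture point $\xi=c+\psi\dot c/F$ and the convergent component $\chi=c-\phi\dot c/\dot\phi$. From (5),
$$c_k+\kappa\dot c_k=q\,\xi_k+(1-q)\chi_k .$$
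By (6), the CoP record determines $\chi_k$ up to the term $\beta^{-k}\chi_0$. Choose $E>\varepsilon(h)/q$ such that (7) still holds with $E$ in place of $\varepsilon(h)/q$. For small enough initial states, $y_k$ then determines $\xi_k$ within $E$.

Apply $u=s+v_n$ on $[t_n,t_{n+1})$, with step lengths $l_j$. By (6), $\tilde\xi_n=\xi_n-s(t_n^-)$ follows
$$\tilde\xi_{n+1}=\beta\tilde\xi_n-U_n-(\beta-1)\bar w_n,\qquad U_n=(\beta-1)v_n+\sum_{t_n\le T_j<t_{n+1}}\frac{F(T_j)}{F_{n+1}}\,l_j,$$
where $|\bar w_n|\le d$. The input $U_n$ can take any value of magnitude up to
$$\bar U_n=(\beta-1)(\rho-d)+\ell(\beta G_n-G_{n+1}).$$
Propagating the latest estimate with the known inputs gives a prediction $\hat\xi_n$ of $\tilde\xi_n$ within $\beta^mE+(\beta^m-1)d$. Before the first measurement arrives, we propagate the estimate $0$ of $\xi_0$. We choose $U_n$ as $\beta\hat\xi_n$ clipped to $[-\bar U_n,\bar U_n]$.

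We claim that $|\tilde\xi_n|\le K_n=\rho-2d+\ell G_n$. This holds initially for small states, since $K_0>0$ by (7). If the input is not clipped,
$$|\tilde\xi_{n+1}|\le\beta^{m+1}(E+d)-d\le K_{n+1}.$$
If it is clipped at $\bar U_n$, the lower half of this estimate still holds, and
$$\tilde\xi_{n+1}\le\beta K_n-\bar U_n+(\beta-1)d=K_{n+1}.$$
Clipping at $-\bar U_n$ is symmetric, so the claim follows.

The sequence $G_n$ is bounded, hence so is $\tilde\xi_n$. By (6), $\chi$ is an exponentially weighted average of $\chi_0$ and past CoP values. Since $s$ moves by at most $\ell$ every $T$, $\chi-s$ is bounded too. Thus $c-s$ and $\dot c$ are bounded at sampling instants, and by (1) between them. ∎

## IV. FROM UNCERTAINTIES TO EXTREME MOTIONS

Consider now any controller that guarantees balance. We construct errors against it, assuming either that $\kappa=0$ or that the height is constant.

Choose $\nu>0$ with $\nu z(0)>\dot z(0)$, taking $\nu=\omega$ at constant height. The variables $\theta=\phi/z$ and $M=z\dot\phi-\dot z\phi$ satisfy
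$$\dot\theta=M/z^2,\qquad \dot M=gz\theta, \tag{8}$$
so both are positive and increasing. Under either assumption, $\varepsilon(z_k)/(\phi_k+\kappa\dot\phi_k)$ therefore decreases to $0$.

We use initial states $\alpha(1,\nu)$ with $\alpha\in I_0=[-a_0,a_0]$. Here $a_0>0$ is small enough that they lie in the controller's neighborhood and are all consistent with $y_0=0$. Let
$$a_k=\min\left\{a_0,\ \frac{\varepsilon(z_k)}{\phi_k+\kappa\dot\phi_k}\right\}. \tag{9}$$
At each time $t_{k+m}$ with $k\ge1$, which we call an *update*, we choose a sign $\sigma_k$ and proceed as follows.

- We set $w=-\sigma_kd$ on $[t_{k-1},t_k)$.
- We let $I_k\subseteq I_{k-1}$ be the interval of half-length $a_k$ that keeps the right end if $\sigma_k=+$, and the left end otherwise.
- We report the error-free output $y_k$ that corresponds to the midpoint of $I_k$.

The controller has seen nothing that depends on this part of $w$ before the update, so it can be chosen this late. Changing $\alpha$ adds a multiple of $\phi$ to $c$, so by (9) every $\alpha\in I_k$ is consistent with (4). The common point of the intervals $I_k$ thus gives an admissible run in which the controller receives exactly these data.

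For $\sigma=\pm$, let $c^{\sigma,k}$ be the motion under the actual inputs $\lambda,u$ that starts from the $\sigma$ end of $I_k$, with the recorded $w$ before $t_k$ and $w=-\sigma d$ afterwards. The *extreme motion* $c^\sigma$ equals $c^{\sigma,k}$ on $[t_{k+m},t_{k+m+1})$, and equals $c^{\sigma,0}$ before the first update. It has three properties.

**(a)** An update leaves $c^{\sigma_k}$ unchanged. If $\sigma_k=\sigma$ from some update on, then $c^\sigma$ is the true motion from then on.

**(b)** Neither $\sigma c^\sigma$ nor $\sigma\dot c^\sigma$ increases at an update, and the true position and velocity lie between the extreme ones. Indeed, each relevant difference $x$ satisfies $x(0),\dot x(0)\ge0$ and $\ddot x\ge\lambda x$, so $x,\dot x\ge0$.

**(c)** Between updates, (3) gives
$$\sigma\ddot c^\sigma\ge\lambda\big(\sigma(c^\sigma-s)-\rho+2d\big). \tag{10}$$

The half-difference $\Delta=(c^{+,k}-c^{-,k})/2$ equals $a_k\phi$ until $t_k$, and then satisfies $\ddot\Delta=\lambda(\Delta+d)$. By (5) and (6),
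$$F\Delta+\psi\dot\Delta=a_k+d\,(F_k-F)\qquad\text{for }t\ge t_k. \tag{11}$$

The next proposition removes the feedback from the vertical motion.

**Proposition 2.** *Let $\ell=0$ and $\rho'>\rho$. In one of the runs above, the vertical motion produced by the controller satisfies*
$$(\rho'-d)\,F_{k+m+1}\ge a_k+dF_k\qquad\text{for all }k\ge0. \tag{12}$$

*Proof.* We first show that the margins $B^\sigma=\rho-2d-\sigma c^\sigma$ are nonnegative, whatever signs we choose. By (10), $\ddot B^\sigma\le\lambda B^\sigma$. Suppose that $B^\sigma$ and $\dot B^\sigma$ are both negative at some time, and choose $\sigma$ at all later updates. Then $B^\sigma$ stays concave and tends to $-\infty$, so by (a) the true motion is unbounded. This is impossible.

Since $\dot B^\sigma(0)<0$, it follows that $B^\sigma(0)\ge0$. By (b), $B^\sigma$ only jumps upward. It cannot become negative without having a negative value and a negative derivative together, so $B^\sigma\ge0$.

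Hence $A^\sigma=B^\sigma+\rho'-\rho$ is bounded away from zero and satisfies $\ddot A^\sigma\le\lambda A^\sigma$. The ratios $S^\sigma=-\dot A^\sigma/A^\sigma$ are locally bounded, and between updates
$$\dot S^\sigma\ge(S^\sigma)^2-\lambda .$$
At each update, we choose the sign with the larger $S^\sigma$. Then $S=\max(S^+,S^-)$ satisfies the same inequality almost everywhere, and by (a) it never jumps downward.

Once the whole run is defined, so is $\Omega=F/\psi\ge0$, which satisfies $\dot\Omega=\Omega^2-\lambda$. If $S>\Omega$ at some time, then from that time on
$$\tfrac{\mathrm d}{\mathrm dt}(S-\Omega)\ge(S-\Omega)(S+\Omega)\ge(S-\Omega)^2,$$
and $S$ blows up in finite time. This contradiction gives $S\le\Omega$, that is,
$$\sigma(Fc^\sigma+\psi\dot c^\sigma)\le(\rho'-2d)F\qquad\text{for both signs.}$$
Averaging these two inequalities, using (11) and letting $t\uparrow t_{k+m+1}$ gives (12). ∎

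## V. OPTIMAL VERTICAL MOTION

For a height $h$, define $\gamma(h)>0$ and $\beta(h)=e^{\gamma(h)}$ by
$$\beta(h)+\frac1{\beta(h)}=2+\frac{g\tau^2}h,\qquad\text{equivalently}\qquad h=\frac{g\tau^2}{4\sinh^2(\gamma/2)}. \tag{13}$$
No vertical motion can slow the horizontal divergence below this rate, as shown in the Appendix:

**Lemma 1.** *For every vertical motion satisfying (2), with $\nu$ chosen as in Section IV, there is $C>0$ such that $\phi_N\ge C\prod_{k<N}\beta(z_k)$ for all $N$.*

We can now state the main result.

**Theorem 1.** *Consider position measurements ($\kappa=0$) and no steps ($\ell=0$), and let*
$$\rho^*=d+\min_{h_{\min}\le h\le h_{\max}}\beta(h)^m\Big(\varepsilon(h)+\big(\varepsilon(h)+d\big)\beta(h)\Big). \tag{14}$$
*If $\rho<\rho^*$, no controller guarantees balance. If $\rho>\rho^*$, balance can be guaranteed with a vertical motion fixed in advance, which consists of one short stance with finite force and one flight per sampling period.*

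*Proof of sufficiency.* Let $h$ attain the minimum. Start each period at height $h$ with vertical velocity $-g(\tau-\tau_s)/2$. Apply the constant force $\lambda z=g\tau/\tau_s$ for a time $\tau_s$, and then fly. This motion is periodic, and stays within $g\tau\tau_s/8$ of $h$ during stance.

As $\tau_s\to0$, the one-period matrix tends to
$$\begin{bmatrix}1&\tau\\0&1\end{bmatrix}\begin{bmatrix}1&0\\g\tau/h&1\end{bmatrix}.$$
Its eigenvalues are $\beta=\beta(h)$ and $1/\beta$, with eigenvectors $(1,(1-1/\beta)/\tau)$ and $(1,-(\beta-1)/\tau)$. By (5),
$$q=\frac{F_0/\psi_0}{F_0/\psi_0+\nu}\ \longrightarrow\ \frac{\beta-1}{(\beta-1)+(1-1/\beta)}=\frac\beta{1+\beta}.$$
The right side of (7) therefore tends to $\rho^*$, and Proposition 1 applies for small $\tau_s$.

*Proof of necessity.* Suppose that balance is guaranteed. Fix $\rho'>\rho$, let $r=\rho'-d$, and take the vertical motion given by Proposition 2. Set
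$$b_k=\phi_k/\phi_{k-1}\ge1,\qquad x_k=F_k\phi_{k-1}.$$
For large $k$ we have $a_k=\varepsilon(z_k)/\phi_k$, and (12) becomes
$$r\ \ge\ \frac{\phi_{k+m}}{\phi_k}\,\frac{\varepsilon(z_k)}{x_{k+m+1}}+d\,\frac{\phi_{k+m}}{\phi_{k-1}}\,\frac{x_k}{x_{k+m+1}}. \tag{15}$$
Since $b_kx_k=F_k\phi_k\le1$, this implies that eventually $\varepsilon(h_{\min})/r\le x_k\le1$ and $b_k\le r/\varepsilon(h_{\min})$.

All the sequences averaged below are thus bounded, and there are finitely many of them. Let $\langle\cdot\rangle$ denote the limit of their Cesàro means along a common subsequence. This average is invariant under index shifts and obeys Jensen's inequality.

By Lemma 1,
$$\mu=\langle\ln b_k\rangle\ge\langle\gamma(z_k)\rangle=\gamma(h) \tag{16}$$
for some $h\in[h_{\min},h_{\max}]$. By (13), the height is a log-convex function of $\gamma$, and so is $\varepsilon_0+\varepsilon_1h$. Hence
$$\langle\ln\varepsilon(z_k)\rangle\ge\ln\varepsilon(h). \tag{17}$$

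It remains to bound $x_k$. Convexity of $\phi$ and $\psi$ gives $\tau\dot\phi_k\ge\phi_k-\phi_{k-1}$ and $\psi_{k-1}-\psi_k\ge\tau F_k$. With $P_k=\phi_k\psi_k>0$, the identity in (5) yields
$$\begin{aligned}\tau&\ge\psi_k(\phi_k-\phi_{k-1})+\tau F_k\phi_k\\&=P_k-P_{k-1}+\phi_{k-1}(\psi_{k-1}-\psi_k)+\tau F_k\phi_k\\&\ge P_k-P_{k-1}+\tau x_k(1+b_k).\end{aligned}$$
Summing over $k$ gives $\langle x_k(1+b_k)\rangle\le1$. Concavity of the logarithm and convexity of $y\mapsto\ln(1+e^y)$ then give
$$\langle\ln x_k\rangle\le-\langle\ln(1+b_k)\rangle\le-\ln(1+e^\mu). \tag{18}$$

Now average (15), and apply $\langle X\rangle\ge e^{\langle\ln X\rangle}$ to each of its two terms. With (17) and (18),
$$r\ge\varepsilon(h)\,e^{m\mu}(1+e^\mu)+d\,e^{(m+1)\mu}.$$
By (16), $\rho'\ge\rho^*$. Since $\rho'>\rho$ was arbitrary, $\rho\ge\rho^*$. ∎

When $\varepsilon$ is constant, the minimum in (14) is at $h_{\max}$, which gives the formula in the abstract. The hop then stays at or below $h_{\max}$ during contact, and rises at most $g\tau^2/8$ above it in flight. If $z\le h_{\max}$ is required at all times, the limit lies between the values of the formula at $h_{\max}$ and at $h_{\max}-g\tau^2/8$, provided that this second height exceeds $h_{\min}$.

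Theorem 2 below, with $\ell=\kappa=0$, gives the limit $d+e^{\omega(m+1)\tau}(2\varepsilon+d)$ at constant height. Comparing it with (14) has three consequences.

*Constant height is never optimal.* Indeed, $\beta(h)<e^{\omega\tau}$ and $1+\beta<2\beta$. With $d=0$, a given height and a fixed latency $\delta=m\tau$, hopping requires
$$2\varepsilon e^{\omega\delta}\big(1+\omega\tau/2+O(\tau^2)\big),$$
against $2\varepsilon e^{\omega\delta}(1+\omega\tau+O(\tau^2))$ at constant height. Hopping halves the first-order cost of sampling, because the whole contact force is applied when the information is freshest.

*Vertical motion does not compensate for latency.* As $\tau\to0$ with $\delta$ fixed,
$$\rho^*\to d+\min_h\,\big(2\varepsilon(h)+d\big)\,e^{\delta\sqrt{g/h}},$$
which is the limit for standing at the best constant height.

*A tilt error imposes a limit independent of the robot's size.* By (13), $h(1+\beta)\ge\frac12g\tau^2\coth^2(\gamma/2)\ge2g\tau^2/\gamma^2$. Since $e^{m\gamma}/\gamma^2\ge e^2m^2/4$, every height range gives
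$$\rho^*\ge\tfrac12e^2\,\varepsilon_1\,g\,\delta^2 .$$

## VI. OPTIMAL STEP TIMES AND SAMPLING PERIODS

We now allow steps, first at constant height and with $\tau\le T$. In this case
$$\beta=e^{\omega\tau},\qquad F=\tfrac12e^{-\omega t},\qquad q=\tfrac12(1+\kappa\omega),\qquad G_n=\sum_{T_j\ge t_n}e^{-\omega(T_j-t_n)}.$$

A *burst* of $Q$ steps starts at a sampling instant and places its steps exactly $T$ apart. The next burst starts at the first sampling instant allowed, after a total time $D_Q=\tau\lceil QT/\tau\rceil$. Writing $\{\cdot\}$ for the fractional part, define
$$\Gamma_Q=\inf_{0\le j<Q}\frac{e^{\omega\tau(1-\{jT/\tau\})}}{e^{\omega T}-1}\left[1-e^{-\omega(Q-1-j)T}\,\frac{1-e^{-\omega(D_Q-QT)}}{1-e^{-\omega D_Q}}\right]. \tag{19}$$
For $Q=\infty$, the bracket is replaced by 1. Let $\Gamma=\sup_{1\le Q\le\infty}\Gamma_Q$. The following is proved in the Appendix.

**Lemma 2.** *Repeating bursts of $Q$ steps from time $0$ gives $\inf_nG_n=\Gamma_Q$. Every sequence of step times satisfies $\liminf_nG_n\le\Gamma$.*

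**Theorem 2.** *Let the height be constant, $\tau\le T$ and $\kappa\ge0$, and let*
$$J=d+e^{\omega(m+1)\tau}\left(\frac{2\varepsilon}{1+\kappa\omega}+d\right).$$
*If $\rho+\ell\Gamma<J$, no controller guarantees balance, however it adapts step times and locations. If $\rho+\ell\Gamma>J$, balance can be guaranteed with step times fixed in advance, in repeated bursts.*

*Proof.* Sufficiency follows from Proposition 1 and Lemma 2.

For necessity, use the construction of Section IV, and set
$$\xi^\sigma=c^\sigma+\dot c^\sigma/\omega,\qquad N^\sigma=\sigma(\xi^\sigma-s)-\rho+2d .$$
By (10), $\dot N^\sigma\ge\omega N^\sigma$ between updates and steps. At each update, choose the sign with the larger $N^\sigma$. Then $e^{-\omega t}N$, where $N=\max(N^+,N^-)$, can only decrease at a step, and by at most $\ell e^{-\omega T_j}$.

The true $\xi-s$ is bounded and lies between $\xi^--s$ and $\xi^+-s$, whose distance is bounded by (9) and (11). So $N$ is bounded, $e^{-\omega t}N\to0$, and therefore
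$$N(t_n^-)\le\ell G_n,$$
where $G_n$ is computed from the step times actually chosen in this run.

For large $n$, (9) and (11) give $(\xi^+-\xi^-)/2=J-2d$ just before $t_n$. Hence
$$N(t_n^-)\ge\tfrac12(N^++N^-)(t_n^-)=J-\rho .$$
Lemma 2 now gives $J\le\rho+\ell\Gamma$. ∎

The case $Q=\infty$ and the term $j=0$ of (19) show that
$$\frac1{e^{\omega T}-1}\le\Gamma\le\frac{e^{\omega\tau}}{e^{\omega T}-1}. \tag{20}$$
The upper bound is attained exactly when $T$ is a multiple of $\tau$. In that case $Q=1$ attains it. Otherwise $\Gamma_1$ is smaller, and the term $j=1$ keeps all other $\Gamma_Q$ uniformly smaller.

Consider point feet with a capture point sensor and no latency, so that $\rho=d=m=0$ and $\kappa=1/\omega$. The supremum of the tolerable errors is $\ell e^{-\omega\tau}\Gamma$. When $\tau$ divides $T$, it equals $\ell/(e^{\omega T}-1)$, the capturability radius of [2], which is also its limit as $\tau\to0$. The insensitivity to sampling that [1] observed for one controller therefore holds here for the best one, but only at these isolated periods.

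When steps and vertical motion are combined, we obtain the following bound.

**Theorem 3.** *Let $\kappa=0$, let $\varepsilon$ be constant, and let $\beta=\beta(h_{\max})$. If any controller guarantees balance, using both steps and vertical motion, then*
$$\varepsilon\beta^{m+1}\le\rho+\ell+\frac{2\ell\tau}T\,\frac\beta{\beta-1}. \tag{21}$$

*Proof.* Let $V=\ell/T$. If (21) fails, there is $b\in(1,\beta)$ such that
$$\varepsilon b^{m+1}>\rho+\ell+\frac{2V\tau}{1-1/b}. \tag{22}$$
Use the construction of Section IV with $w=0$ and all signs equal to $+$. By Lemma 1, $\phi_nb^{-n}\to\infty$, so this sequence reaches a new maximum at arbitrarily large $n$. Just before such an instant $t_n$,
$$\Delta=\varepsilon\frac{\phi_n}{\phi_{n-m-1}}\ge\varepsilon b^{m+1},\qquad \frac{\dot\phi_n}{\phi_n}\ge\frac{1-1/b}\tau .$$
With $\bar s=s(t_n^-)$, one extreme motion thus has $\sigma(c^\sigma-\bar s)\ge\varepsilon b^{m+1}$.

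Whatever the controller does, $|p(t)-\bar s|\le\rho+\ell+V|t-t_n|$, and $|\bar s|\le\ell+Vt_n$. The quantity $\dot\phi c^\sigma-\phi\dot c^\sigma$ vanishes at time $0$, so integrating the second equation of (6) gives
$$\big|\dot\phi_n(c^\sigma-\bar s)-\phi_n\dot c^\sigma\big|=\left|\int_0^{t_n}\ddot\phi\,(p-\bar s)-\nu\bar s\right|\le(\rho+\ell)\dot\phi_n+V\phi_n .$$
With (22), this implies $\sigma\dot c^\sigma>V$.

Now change the run by choosing $\sigma$ at all updates from $t_n$ on. The function
$$A=\rho+\ell+V(t-t_n)-\sigma(c^\sigma-\bar s)$$
starts negative and decreasing, and satisfies $\ddot A\le\lambda A$. It tends to $-\infty$, so $\sigma(c-s)\ge\rho-A$ is unbounded, a contradiction. ∎

For $d=0$ and $\rho>0$, Theorem 1 shows that every $\varepsilon<\rho\beta^{-m}/(1+\beta)$ is tolerable. With all strategies combined, the supremum of the tolerable errors is therefore $\beta^{-m}$ up to factors independent of $m$. We have not determined the exact factor.

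## VII. NUMERICAL VALUES

We evaluate the formulas with $\omega=3.2\ \mathrm s^{-1}$ at the maximum height, the value used for the robot Toro in [1], and no latency. These are calculations on the model, not experiments.

Without steps, take a position sensor, $\varepsilon=d=5$ mm and $\tau=216$ ms.

| Vertical motion | Support length $2\rho$ |
|---|---|
| Constant height (Theorem 2) | 7.0 cm |
| $\lambda\approx2.02\,\omega^2$ for half of each period, then flight (Proposition 1) | 6.4 cm |
| Limit over all controllers (Theorem 1) | 5.9 cm |

The second gait obtains half of the possible gain with a peak force of about twice the robot's weight and flights 1.4 cm high.

With point feet, a capture point sensor and $T=400$ ms, errors up to $0.385\,\ell$ are tolerable when $\tau$ is 400, 200 or 100 ms. When $\tau=300$ ms, no controller tolerates more than about $0.203\,\ell$. Sampling faster can thus nearly halve the tolerance, if it breaks the synchronization with the steps.

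## VIII. DISCUSSION AND CONCLUSION

We have obtained exact hardware requirements for a point mass that can either move vertically or step. Below these limits, no estimator, predictive scheme or learned policy can guarantee balance. Above them, a clipped prediction of the capture point and a gait fixed in advance are sufficient.

This does not conflict with the benefits of height and timing feedback after a single push [3]–[6]. Persistent errors can wait until such a reserve has been spent, and then reveal that the opposite correction was needed.

The impossibility results remain valid when force limits, friction or further kinematic constraints are added. The matching controllers are more idealized. The vertical motion must be known, the landing point must be adjustable until touchdown, and approaching (14) with our gaits requires growing forces. The CoP record is not needed when $d=0$, or for the capture point sensor at constant height, where $q=1$.

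Three questions remain open: the exact constant when steps and vertical motion are combined, the analogue of Theorem 1 with velocity measurements, and the effect of varying angular momentum.

## APPENDIX

### A. Proof of Lemma 1

Let $X$ be the matrix that maps $(\theta,M)$ from $t_k$ to $t_{k+1}$ under (8). It has nonnegative entries and determinant 1.

Its first column corresponds to the solution of $\ddot x=\lambda x$ with $x=z$ and $\dot x=\dot z$ at $t_k$. The difference $x-z$ has second derivative $\lambda(x-z)+g$, so it is at least $g(t-t_k)^2/2$. Hence
$$X_{11}=\frac{x_{k+1}}{z_{k+1}}\ge1+\frac{g\tau^2}{2z_{k+1}}=\cosh\gamma(z_{k+1}).$$
The same argument backward in time, applied to $X^{-1}$, gives $X_{22}\ge\cosh\gamma(z_k)$.

With $\bar\gamma=(\gamma(z_k)+\gamma(z_{k+1}))/2$, it follows that $X_{11}X_{22}\ge\cosh^2\bar\gamma$, and so $X_{12}X_{21}\ge\sinh^2\bar\gamma$. The Cauchy–Schwarz inequality gives
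$$\theta_{k+1}M_{k+1}\ge\left(\sqrt{X_{11}X_{22}}+\sqrt{X_{12}X_{21}}\right)^2\theta_kM_k\ge\beta(z_k)\beta(z_{k+1})\,\theta_kM_k. \tag{23}$$

The second column corresponds to $x=0$ and $\dot x=1/z_k$ at $t_k$. Convexity of this solution gives $X_{12}\ge\tau/(z_kz_{k+1})$, so
$$\theta_{k+1}^2\ge X_{11}X_{12}\,\theta_kM_k\ge\frac\tau{h_{\max}^2}\,\theta_kM_k .$$
Iterating (23), and using $\phi_{k+1}\ge h_{\min}\theta_{k+1}$ and the boundedness of $\beta(z_k)$, proves the lemma. ∎

### B. Proof of Lemma 2

Since $\tau\le T$, the first sampling instant strictly after $T_j$ is no later than $T_{j+1}$. The value of $G_n$ at that instant is
$$H_j=e^{\omega\tau(1-\{T_j/\tau\})}\sum_{i>j}e^{-\omega(T_i-T_j)}. \tag{24}$$
It is the smallest value of $G_n$ over the instants in $(T_j,T_{j+1}]$.

For repeated bursts of $Q$ steps, the sum in (24) after the last step of a burst is
$$\frac1{e^{\omega T}-1}\left[1-\frac{1-e^{-\omega(D_Q-QT)}}{1-e^{-\omega D_Q}}\right].$$
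Going back one step multiplies its deficit from $1/(e^{\omega T}-1)$ by $e^{-\omega T}$. This gives (19), and the case $Q=\infty$ is immediate. At time $0$ we have $G_0\ge\Gamma_Q$, by periodicity for finite $Q$ and by $\tau\le T$ otherwise. The first claim follows.

For the second claim, let $0<H<\liminf_nG_n$. There are then infinitely many steps, and after discarding the first few, $H_j\ge H$ for all $j\ge0$. We modify the step times twice without decreasing any $H_j$.

First, set $T_0'=\tau\lfloor T_0/\tau\rfloor$ and
$$T_j'=\max\{\tau\lfloor T_j/\tau\rfloor,\ T_{j-1}'+T\}.$$
Each step moves earlier within its sampling interval, so no $H_j$ decreases. Second, shorten each gap by the largest multiple of $\tau$ that leaves it at least $T$. The fractional parts in (24) are unchanged and the sums do not decrease. The resulting sequence is a succession of bursts.

If one burst is infinite, then $H\le\Gamma_\infty$. Otherwise, let $Q_i$ be the number of steps in burst $i$, and $Y_i$ the value of $G_n$ at its start. Then
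$$Y_i=\sum_{j<Q_i}e^{-\omega jT}+e^{-\omega D_{Q_i}}\,Y_{i+1}. \tag{25}$$
The sequence $Y_i$ is bounded, so for every $\eta>0$ there is an $i$ with $Y_{i+1}\le Y_i+\eta$.

Repeating burst $i$ forever replaces $Y_{i+1}$ with the fixed point of the affine map (25), which is at least $Y_{i+1}-\eta/(1-e^{-\omega T})$. Each $H_j$ in that burst is an increasing affine function of $Y_{i+1}$ with slope at most 1. Therefore
$$\Gamma_{Q_i}\ge H-\frac\eta{1-e^{-\omega T}} .$$
Letting $\eta\to0$ gives $\Gamma\ge H$, and the claim follows. ∎
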